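\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{MonoTV: Settling the Sample Complexity of Monotonic Policy Improvement by Budgeting a TV Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotonic improvement is the guarantee behind conservative policy iteration and trust region methods: each policy should be at least as good as the previous one. Efficient exploration, in contrast, requires trying policies of unknown value. In this paper, we determine when the two are compatible in episodic Markov decision processes with $S$ states, $A$ actions and horizon $H$. We require that, with high probability, the expected return never decreases from one episode to the next, including the episodes used for exploration. We show that the whole difficulty lies in the first improvement. Given one policy that beats the initial policy by a known margin $\zeta$, an $\eps$-optimal policy is reached monotonically in $\widetilde\Theta(H^3SA/(\eps\min\{\eps,\zeta\}))$ episodes, with no coverage assumption. Without a margin, the complexity is $\widetilde\Theta(H^3SC/\Delta^2+H^3SA/\eps^2)$, where $\Delta$ and $C$ are the suboptimality and the single-policy concentrability of the initial policy. Both statements hold up to lower-order terms. With neither a margin nor coverage, every monotonic learner needs exponentially many episodes in the worst case. Our algorithm runs in polynomial time, and its regret has the minimax leading term $\Ot(\sqrt{H^3SAT})$. It builds on the total variation (TV) penalty that FedKL uses against data heterogeneity in federated reinforcement learning, and lets a single certified update pay the penalties of all later exploration.
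\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{einforcement} Learning (RL) agents are often trained while in service, so every intermediate policy acts on a real system. It is then natural to ask that no update make the system worse. This requirement, known as monotonic improvement, motivated Conservative Policy Iteration (CPI) \cite{kakade} and later Trust Region Policy Optimization \cite{trpo}.

The theory of exploration has developed separately. In an episodic Markov Decision Process (MDP), an unconstrained learner finds an $\eps$-optimal policy in $\widetilde\Theta(H^3SA/\eps^2)$ episodes and has regret $\widetilde\Theta(\sqrt{H^3SAT})$ \cite{azar,dann,menard,domingues}. The algorithms that attain these rates deliberately play uncertain policies, and their returns go up and down. The tension between the two goals is long recognized. CPI avoids it by assuming an exploratory restart distribution, and \cite{papini20} studies it for Gaussian policies. To our knowledge, the basic question has remained open: \emph{how many episodes are needed to learn a near-optimal policy if the return may never decrease?}

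Earlier work falls into three groups. Update-level approaches maximize a lower bound on the improvement \cite{kakade,spi,trpo,papini22}. They either assume exact advantages or stop near a stationary point, whose distance from optimality is multiplied by a distribution mismatch coefficient. Data-level approaches collect a batch with a fixed policy and propose a safe replacement \cite{thomas,laroche,nadjahi}. Batch learning needs $\widetilde\Theta(H^3SC/\eps^2)$ episodes when the collecting policy has concentrability $C$ \cite{xie21,li24}, and $C$ can be exponential in $H$. Constraint-level approaches explore while keeping the cumulative return \cite{wu,garcelon,yang}, or the return of every episode \cite{stepmix}, above a fixed threshold. The closest of them, \cite{stepmix}, mixes an optimistic policy with a baseline and attains the minimax leading term. However, its threshold lies strictly below the baseline, and the return may fall repeatedly. Likewise, uniform last-iterate guarantees \cite{uli} make an upper bound on the suboptimality decrease, but not the suboptimality itself.

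Our starting point comes from federated RL. Xie and Song \cite{fedkl} consider an agent whose environment differs from those in which its policy is evaluated. They bound the true improvement by the local advantage minus a penalty, which is a heterogeneity-dependent coefficient times the total variation (TV) distance moved. They also show that such bounds add up when policies are averaged. Their method, FedKL, does not address exploration or sample complexity.

In this paper, we treat the empirical model as the mismatched environment and use the same form of penalty. In FedKL, each update covers its own penalty, which an exploratory update cannot do. But since the bounds add up, only their sum has to be nonnegative. One certified update, released in small portions, can therefore pay for many uncertified ones. Withholding performance to absorb later errors has a precedent in supervised learning, where Bousquet et al.\ \cite{bousquet} add a decreasing amount of label noise to obtain monotone learning curves. There the data do not depend on the learner, whereas here they must be collected by the monotonic policies themselves.

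Our contributions are as follows.
\begin{itemize}
\item We propose MonoTV, which turns any certified margin into monotonic convergence to a globally optimal policy, without coverage (Theorem~\ref{thm:margin}). Its regret has the leading term of unconstrained learning (Corollary~\ref{cor:regret}).
\item We show that coverage is needed only to obtain the first margin. This improves the batch complexity $H^3SC/\eps^2$ to $H^3SC/\Delta^2+H^3SA/\eps^2$ (Theorem~\ref{thm:cover}).
\item We prove that the leading terms of both bounds are optimal up to logarithms, and that monotonic learning is exponentially hard without prior knowledge (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Preliminaries}

\subsection{Episodic Reinforcement Learning}
We consider an MDP with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. We write $z=(h,s,a)$ for a step-state-action triple, and $Z=SAH$ for the number of triples. The rewards $r(z)\in[0,1]$ are known, and the next-state distributions $P_z$ are unknown.

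A \emph{policy} is a finite mixture of Markov policies: one component is drawn at the start of an episode and followed throughout it. Let $\rho_\pi(z)$ be the probability that $\pi$ visits $z$. The expected return and the suboptimality of $\pi$ are
\begin{equation}
\eta(\pi)=\ip{\rho_\pi}{r},\qquad g(\pi)=\eta^*-\eta(\pi),\qquad\text{where }\eta^*=\max_\pi\eta(\pi).
\end{equation}
Both are linear in the mixing weights.

\subsection{Monotonic Learning}
In episode $t=1,\dots,T$, the learner chooses a policy $\pi^t$ based on the past and observes one trajectory of it. It has no other access to the MDP. The first policy is $\pi^1=\pi_0$, and we write $\Delta=g(\pi_0)$.

\begin{defn}[Monotonic run]
A run is monotonic if $\eta(\pi^1)\le\eta(\pi^2)\le\dots\le\eta(\pi^T)$.
\end{defn}

Let $T_\eps$ be the number of episodes with $g(\pi^t)>\eps$. In a monotonic run, these are the first $T_\eps$ episodes. For a failure probability $\delta\in(0,1)$, put $\iota=\ln(16SZT/\delta)$. The notation $\Ot$ hides absolute constants and powers of $\iota$.

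\subsection{The TV Penalty of FedKL}
The improvement bound of \cite[Corollary 2]{fedkl} has the form
\begin{equation}\label{eq:fedkl}
\text{true improvement}\ \ge\ \text{advantage}-\text{level}\times\text{TV distance}.
\end{equation}
Two features matter here. First, the penalty vanishes with the step, so a large level can be offset by a short step. Second, the advantage is linear and the penalty is convex, so the bound survives averaging. Lemma~\ref{lem:penalty} below is the version we need. We measure the distance between mixing distributions, which makes the linearity exact.

\section{Monotonicity and its Impact on Online RL}
In this section, we first classify the prior knowledge of the learner. We then define the level of an exploratory update and state the main results.

\subsection{Types of Prior Knowledge}
We distinguish two types of knowledge about the initial policy:
\begin{enumerate}
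\item \emph{Margin.} The learner is given a policy $\pi_+$ and a number $\zeta>0$ such that $\eta(\pi_+)\ge\eta(\pi_0)+\zeta$.
\item \emph{Coverage.} The learner is given a number $C$ such that $\rho_{\pi^*}(z)\le C\rho_{\pi_0}(z)$ for all $z$, for some deterministic optimal Markov policy $\pi^*$.
\end{enumerate}
A margin may come from an off-policy test, or from knowing that $\pi_0$ sometimes takes a wasteful action. It need not carry any information about the optimal policy. Coverage is the standard assumption of offline RL. The uniform policy satisfies it in every MDP with $C=A^H$.

\subsection{Level of a Probe}
Our learner keeps an \emph{incumbent} $\bar\pi$ and explores by moving a weight $w$ to another policy $\tilde\pi$. We call this a \emph{probe}. It changes the mixing distribution by at most $w$ in TV distance. The learner also keeps a weight $\beta$ on $\pi_0$, so that it deploys
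\begin{equation}\label{eq:mix}
q=\beta\pi_0+(1-\beta)p,\qquad p=(1-w)\bar\pi+w\tilde\pi .
\end{equation}

\begin{defn}[Level]
A number $u$ is a valid level of the probe if $|\eta(\tilde\pi)-\eta(\bar\pi)|\le u$. The penalty of the probe is $c=uw$.
\end{defn}

\begin{lem}\label{lem:penalty}
Let $q$ and $q'$ have the form \eqref{eq:mix}, with valid levels $u$ and $u'$. Suppose that $\eta(\bar\pi')\ge\eta(\bar\pi)$, $\beta'\le\beta$ and $\eta(p')-\eta(\pi_0)\ge D'$. Then
\begin{equation}\label{eq:penalty}
\eta(q')-\eta(q)\ge(\beta-\beta')D'-uw-u'w'.
\end{equation}
\end{lem}
The proof is given in Appendix~\ref{app:margin}. The first term on the right is a certified advantage, obtained by moving weight away from $\pi_0$. The other two are the penalties for ending one probe and starting the next. Since $\beta$ can only decrease, all exploration must be paid from a finite budget.

\subsection{Sample Complexity of Monotonic Learning}
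The first theorem shows that any positive margin provides a sufficient budget.

\begin{thm}\label{thm:margin}
Suppose that the learner is given a margin $(\pi_+,\zeta)$. With probability at least $1-\delta$, the run of Algorithm~\ref{alg:mono} is monotonic and, for all $\eps\in(0,H]$,
\begin{equation}\label{eq:thm1}
T_\eps=\Ot\left(\frac{H^3SA}{\eps\min\{\eps,\zeta\}}+\frac{S^4A^3H^8}{\min\{\eps,\zeta\}}\right).
\end{equation}
\end{thm}
The proof is given in Appendix~\ref{app:margin}. If no margin is given, one can be learned from trajectories of $\pi_0$.

\begin{thm}\label{thm:cover}
Suppose that the learner is given a coverage constant $C$. With probability at least $1-\delta$, the run of Algorithm~\ref{alg:first} is monotonic, $T_\eps=0$ for $\eps\ge\Delta$, and for all $\eps\in(0,\Delta)$,
\begin{equation}\label{eq:thm2}
T_\eps=\Ot\left(\frac{H^3SC}{\Delta^2}+\frac{H^3SA}{\eps^2}+\frac{H^6S^2C}{\Delta}+\frac{S^4A^3H^8}{\eps}\right).
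\end{equation}
\end{thm}
The proof is given in Appendix~\ref{app:cover}. The terms that contain $C$ do not depend on $\eps$, which leads to the following corollary.

\begin{cor}\label{cor:regret}
Let $\Delta>0$. On the events of Theorems~\ref{thm:margin} and~\ref{thm:cover}, the regret $\sum_{t\le T}g(\pi^t)$ is respectively
\[
\Ot\left(\sqrt{H^3SAT}+\frac{H^3SA+S^4A^3H^8\Delta}{\zeta}\right)
\quad\text{and}\quad
\Ot\left(\sqrt{H^3SAT}+\frac{H^3SC}{\Delta}+H^6S^2C+S^4A^3H^8\right).
\]
\end{cor}
The proof is given in Appendix~\ref{app:regret}. Next, we show that the leading terms of \eqref{eq:thm1} and \eqref{eq:thm2} cannot be improved. We say that a learner \emph{succeeds} on an instance if, with probability at least $0.9$, its run is monotonic and $g(\pi^T)\le\eps$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for $S\ge4$, $A\ge2$, $H\ge6$ and $0<\eps\le1/32$.
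\begin{enumerate}
\item[(a)] Let $0<\zeta\le1/2$. A learner that succeeds on all instances with a given margin $\zeta$ needs
\[T\ge \frac{c_0H^3SA}{\eps\min\{\eps,\zeta\}}.\]
\item[(b)] Let $C\ge2A$ and $8\eps\le\bar\Delta\le1/2$. A learner that succeeds on all instances with coverage $C$ and $\Delta\in[\bar\Delta/4,2\bar\Delta]$ needs
\[T\ge c_0\left(\frac{H^3SC}{\bar\Delta^2}+\frac{H^3SA}{\eps^2}\right).\]
\item[(c)] A learner that succeeds on all MDPs needs $T\ge c_0SA^{H-2}/\eps^2$, even if it chooses $\pi^1$ itself.
\end{enumerate}
\end{thm}
The instances are described in Section~\ref{sec:hard}, and the proof is given in Appendix~\ref{app:lower}.

\begin{rem}
The upper and lower bounds agree up to logarithms once the lower-order terms are dominated. For \eqref{eq:thm1}, this holds when $\eps\le(S^3A^2H^5)^{-1}$. For \eqref{eq:thm2}, it holds when also $\Delta\le(SH^3)^{-1}$. Theorem~\ref{thm:cover} with the uniform policy matches part (c) up to a polynomial in $S$, $A$, $H$ and $\iota$.
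\end{rem}

\begin{rem}
When $\Delta$ is of order $\eps$, part (b) equals the offline rate, so interaction gives a monotonic learner no advantage in the worst case. When $\eps\le\Delta\sqrt{A/C}$, the leading term is the unconstrained online rate, and monotonicity costs only logarithms in that term. Part (c) shows that an assumption such as the restart distribution of CPI is unavoidable for efficient monotonic learning.
\end{rem}

\section{The Proposed Algorithm: MonoTV}
Three issues must be resolved before Lemma~\ref{lem:penalty} can be used. First, valid levels must be computed from data. Second, every change of probe is charged, so most of the data must be collected by very few probes. Third, the weight on $\pi_0$ must vanish at the learning rate without running out. We address them in turn, and then explain how to obtain the first margin.

\subsection{Empirical Model}
Let $n(z)$ be the current number of visits to $z$, and let $\bar n(z)=\max\{n(z),1\}$. Let $\hat P_z$ be the empirical next-state distribution, chosen arbitrarily if $n(z)=0$. We write $\hat\rho_\pi$ and $\hat\eta$ for visitation probabilities and returns under $\hat P$, and put $\hat g(\pi)=\max_{\pi'}\hat\eta(\pi')-\hat\eta(\pi)$. As in \cite{menard}, uncertainty is measured by inverse counts:
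\begin{equation}
\phi_L(z)=\min\{1,L/\bar n(z)\},\qquad \nu=\phi_{n_0},\qquad n_0=8HS\iota .
\end{equation}
The algorithm runs in phases $k=1,\dots,K$, with parameters
\begin{gather}
K=\lfloor\log_2T\rfloor+1,\qquad M=ZK+1,\qquad R=10^7H^3Z,\\
\eps_k=H2^{1-k},\qquad \tau_k=\min\Big\{\eps_k,\frac{\zeta}{16K}\Big\},\qquad
\lambda_k=\frac{\eps_k}{10^4HZ},\qquad L_k=\frac{400H\iota}{\eps_k}.
\end{gather}
Here $\eps_k$ is the accuracy of phase $k$, and $4\tau_k$ is its penalty budget.

\subsection{Choice of the Probes}
Each phase has many cheap probes followed by one expensive probe. The cheap ones, called \emph{scouts}, look for rarely visited triples that good policies can reach. A scout uses
\begin{equation}\label{eq:scout}
\tilde\pi\in\arg\max_\pi\big\{\hat\eta(\pi)+R\ip{\hat\rho_\pi}{\nu}\big\},\qquad W=R\ip{\hat\rho_{\tilde\pi}}{\nu}.
\end{equation}
Its level is proportional to $W$, so a more uncertain scout receives a smaller weight. Following the doubling rule of \cite{jaksch}, it ends when some count reaches a power of two.

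Once $W\le\eps_k$, the model is reliable enough to plan all remaining data collection of the phase at once. The \emph{main probe} uses any policy $\pi^\circ$ such that
\begin{equation}\label{eq:design}
\hat\eta(\pi)+\frac{\eps_k}{Z}\sum_z\frac{\hat\rho_\pi(z)}{\lambda_k+\hat\rho_{\pi^\circ}(z)}\le\hat\eta(\pi^\circ)+2\eps_k\qquad\text{for all }\pi .
\end{equation}
By first-order optimality, a maximizer of the concave function $\hat\eta(\pi)+\frac{\eps_k}{Z}\sum_z\ln(\lambda_k+\hat\rho_\pi(z))$ satisfies \eqref{eq:design} with $\eps_k$ in place of $2\eps_k$. For the same reason, a Frank--Wolfe gap of $\eps_k$ suffices, and it is reached with polynomially many planning calls \cite{jaggi}. Similar logarithmic designs are used in \cite{monster,zhang22,liyan,hu}. All other steps are dynamic programming in the empirical model.

\subsection{Paying the Penalty}
The algorithm keeps a reserve $b$, which bounds the penalties still to be paid. It also keeps a lower bound $D$ on the advantage of $p$ over $\pi_0$, and sets $\beta=b/D$. Each probe is charged once when it starts and once when it ends. The procedure is given in Algorithm~\ref{alg:mono}.

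\begin{algorithm}[H]
\caption{MonoTV. The run stops after $T$ episodes.}\label{alg:mono}
\begin{algorithmic}[1]
\REQUIRE $\pi_0,\pi_+,\zeta,T,\delta$
\STATE Play $\pi_0$ for one episode. Set $\bar\pi\leftarrow\pi_+$ and $D\leftarrow\zeta/2$.
\FOR{phase $k=1,\dots,K$}
\STATE Set $b\leftarrow4\sum_{i=k}^K\tau_i$ and $D\leftarrow\max\{D,\ \hat g(\pi_0)/4-74\eps_k\}$.
\STATE If $\hat g(\bar\pi)>17\eps_k$, replace $\bar\pi$ by a maximizer of $\hat\eta$.
\WHILE{\eqref{eq:scout}, computed from the current data, gives $W>\eps_k$}
\STATE Run \textsc{Probe}$(\tilde\pi,72W,\tau_k/M)$ through the first episode in which some $n(z)$ becomes one of $1,2,4,\dots$
\ENDWHILE
\STATE Compute $\pi^\circ$ satisfying \eqref{eq:design}.
\STATE Run \textsc{Probe}$(\pi^\circ,72\eps_k,\tau_k)$ for $N_k=\lceil2L_k/(w\lambda_k)\rceil$ episodes, where $w=\tau_k/(72\eps_k)$.
\ENDFOR
\end{algorithmic}
\textsc{Probe}$(\tilde\pi,u,c)$: Set $w\leftarrow c/u$, $b\leftarrow b-c$ and $\beta\leftarrow b/D$. Deploy \eqref{eq:mix} for the stated episodes. Then set $b\leftarrow b-c$.
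\end{algorithm}

\subsection{Obtaining the First Margin}
Without a margin, the learner keeps $\pi_0$ until a pessimistic planner, in the spirit of \cite{xie21,li24}, certifies an improvement. Algorithm~\ref{alg:first} does this without knowing $\Delta$.

\begin{algorithm}[H]
\caption{MonoTV under coverage. The run stops after $T$ episodes in total.}\label{alg:first}
\begin{algorithmic}[1]
\REQUIRE $\pi_0,C,T,\delta$
\FOR{$\theta=H/4,H/8,\dots$}
\STATE Set $L=2H\iota/\theta$. Play $\pi_0$ until $N=\lceil(12HL+468H^4n_0)CSH/\theta\rceil$ episodes have been played in total.
\STATE Let $\pi_+$ maximize $\hat\eta(\pi)-\ip{\hat\rho_\pi}{H\phi_L+19H^3\nu}$, and let $v$ be the maximum.
\STATE Let $X$ be $v$ minus the average observed return.
\STATE If $X\ge100\theta$, discard the counts and continue with Algorithm~\ref{alg:mono}, using $\pi_+$ and $\zeta=X/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

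\section{Hard Instances}\label{sec:hard}
Our instances place a standard hard MDP, similar to that of \cite{domingues}, behind a gate with an attractive exit. The exit plays the role of the default arm in the lower bound for conservative bandits \cite{wu}.

\subsection{Construction}
There are a corridor state, which is the initial state, two absorbing states called good and bad, and $S-3$ context states. Fix positive integers with $\ell+\ell'+H'+1=H$, and numbers $\alpha\in(0,1/4]$ and $\omega\in[0,1]$.
\begin{enumerate}
\item \emph{Gate.} The agent \emph{enters} if it plays a secret action sequence at steps $1,\dots,\ell$, during which it stays in the corridor. The first wrong action is an \emph{exit}. It leads to the good state with probability $\frac12+\frac34\alpha$, and to the bad state otherwise.
\item \emph{Contexts.} A context is a pair of a step in $\{\ell+1,\dots,\ell+\ell'\}$ and a context state. There are $J=\ell'(S-3)$ of them. An agent that has entered and is in the corridor at step $h\ge\ell$ moves to a uniform context state with probability $1/(\ell+\ell'-h)$, and stays otherwise. Thus it visits exactly one context, uniformly at random. At context $i$, action $a$ leads to the good state with probability $\frac12+\alpha\mathbf 1\{a=a_i\}$, and to the bad state otherwise.
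\item \emph{Rewards.} The good state pays $1$ at the $H'$ steps $\ell+\ell'+1,\dots,H-1$. At step $H$, action $1$ pays $\omega$ in every state. All other rewards are zero.
\end{enumerate}
Let $e(\pi)$ be the probability of entering, and let $x(\pi)$ be the probability of entering and playing $a_i$ at the visited context $i$. With $\kappa=\alpha H'$, we have
\begin{equation}\label{eq:hard}
g(\pi)=\kappa\Big(\frac14-x(\pi)+\frac34e(\pi)\Big)+\omega\Pr\nolimits_\pi(\text{the last action is not }1).
\end{equation}

\subsection{Interpretation}
\textbf{Why is monotonic learning slow?} Entering is profitable only if the context is answered correctly with probability above $3/4$. Until the learner is close to that accuracy, entering much more often than at the start lowers the return. Informative samples therefore arrive at about the initial rate.

\textbf{Why does a margin help?} An entry costs $O(\kappa)$ in expectation, so a margin $\zeta\le\kappa$ supports an entry rate of order $\zeta/\kappa$. This is the rule $w=c/u$ of MonoTV, and it explains the factor $1/(\eps\zeta)$ in both bounds.

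\section{Conclusion}
We determined the sample complexity of monotonic policy improvement in tabular episodic RL, up to logarithmic factors and lower-order terms. Coverage is needed only for the first improvement. After it, a TV penalty of the FedKL type can be paid from a finite reserve, and learning eventually proceeds at the unconstrained rate. The results have some limitations. MonoTV mixes policies at the level of episodes, and we do not know whether the same rates hold if every deployed policy must be Markov. Algorithm~\ref{alg:first} needs a valid upper bound $C$. Finally, the constants and lower-order terms are large, and we make no claim about empirical performance.

\appendices

\section{Properties of the Empirical Model}\label{app:model}
Let $V^*_h$ be the optimal value function, with $V^*_{H+1}=0$. For $z=(h,s,a)$, define
\[
G(z)=V_h^*(s)-r(z)-P_zV^*_{h+1}\in[0,H],\qquad
\xi(z)=(\hat P_z-P_z)V^*_{h+1},\qquad
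\sigma^2(z)=\mathrm{Var}_{P_z}(V^*_{h+1}).
\]
Let $\mathcal E$ be the event that, at all times and for all $z$ and $s'$,
\begin{equation}\label{eq:bern}
|\hat P_z(s')-P_z(s')|\le\sqrt{\frac{2P_z(s')\iota}{\bar n(z)}}+\frac{\iota}{\bar n(z)},\qquad
|\xi(z)|\le\sqrt{\frac{2\sigma^2(z)\iota}{\bar n(z)}}+\frac{H\iota}{\bar n(z)}.
\end{equation}
These bounds are trivial if $n(z)=0$. We may draw the successive next states of each $z$ in advance as an i.i.d.\ sequence. Bernstein's inequality and a union bound over the sample sizes then give $\Pr(\mathcal E^c)\le4SZTe^{-\iota}$. The next lemma uses the $(1+1/H)$ recursion of \cite{azar}.

\begin{lem}\label{lem:transfer}
On $\mathcal E$, let $f\ge0$ satisfy $\sum_h\max_{s,a}f(h,s,a)\le F$. Then, for every policy $\pi$,
\begin{equation}\label{eq:transfer}
\ip{\hat\rho_\pi}{f}\le3\ip{\rho_\pi}{f+F\nu},\qquad \ip{\rho_\pi}{f}\le3\ip{\hat\rho_\pi}{f+F\nu}.
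\end{equation}
In particular, each of $\ip{\rho_\pi}{\nu}$ and $\ip{\hat\rho_\pi}{\nu}$ is at most $6H$ times the other.
\end{lem}
\begin{proof}
By \eqref{eq:bern} and the AM--GM inequality, $|\hat P_z(s')-P_z(s')|\le P_z(s')/(H+1)+2H\iota/\bar n(z)$. Hence every function $v$ of the state with values in $[0,F]$ satisfies
\[
|(\hat P_z-P_z)v|\le \frac{P_zv}{H+1}+\frac{2HS\iota F}{\bar n(z)}.
\]
It follows that
\[
\hat P_zv\le(1+\tfrac1H)P_zv+F\nu(z),\qquad P_zv\le(1+\tfrac1H)\hat P_zv+F\nu(z),
\]
where both bounds are trivial if $\nu(z)=1$.

Let $\pi$ be Markov. Its value functions for the reward $f$ lie in $[0,F]$ under either model. Apply the first bound to the empirical value functions and unroll the Bellman equation along $P$. Since $(1+1/H)^H\le3$, this gives the first claim. The second claim is symmetric, and mixtures follow by linearity. For the last statement, take $f=\nu$ and $F=H$.
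\end{proof}

\begin{lem}\label{lem:value}
Every policy $\pi$ satisfies
\begin{equation}\label{eq:identity}
g(\pi)=\ip{\rho_\pi}{G},\qquad \eta^*-\hat\eta(\pi)=\ip{\hat\rho_\pi}{G-\xi},\qquad \ip{\rho_\pi}{\sigma^2}\le2H^2 .
\end{equation}
Moreover, on $\mathcal E$, for $\theta\in(0,H]$ and $L=2H\iota/\theta$,
\begin{equation}\label{eq:xi}
|\xi|\le\theta\sigma^2/H^2+H\phi_L .
\end{equation}
\end{lem}
\begin{proof}
We have
\[
r(z)=V_h^*(s)-P_zV^*_{h+1}-G(z)=V_h^*(s)-\hat P_zV^*_{h+1}-G(z)+\xi(z).
\]
Summing against $\rho_\pi$ and $\hat\rho_\pi$, respectively, the value terms telescope to $\eta^*$. This gives the two identities. Since $0\le P_zV_{h+1}^*\le V_h^*(s)\le H$, a shift of the index gives
\[
\ip{\rho_\pi}{\sigma^2}\le\sum_z\rho_\pi(z)\big[V_h^*(s)^2-(P_zV^*_{h+1})^2\big]
\le2H\sum_z\rho_\pi(z)\big[V_h^*(s)-P_zV^*_{h+1}\big]=2H\eta^*\le2H^2 .
\]
Finally, \eqref{eq:bern} and AM--GM give
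\[
|\xi|\le\frac{\theta\sigma^2}{H^2}+\frac{H^2\iota}{2\theta\bar n}+\frac{H\iota}{\bar n}\le\frac{\theta\sigma^2}{H^2}+\frac{HL}{\bar n}.
\]
Together with $|\xi|\le H$, this proves \eqref{eq:xi}.
\end{proof}

\section{Proof of Lemma~\ref{lem:penalty} and Theorem~\ref{thm:margin}}\label{app:margin}
\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
By linearity, $|\eta(p)-\eta(\bar\pi)|\le uw$, and likewise for $p'$. Hence $\eta(p')-\eta(p)\ge-uw-u'w'$. The claim follows from the identity
\[
\eta(q')-\eta(q)=(\beta-\beta')\big(\eta(p')-\eta(\pi_0)\big)+(1-\beta)\big(\eta(p')-\eta(p)\big).\qedhere
\]
\end{proof}

We first record some facts that hold in every run. Each count reaches at most $K$ powers of two, so there are at most $M$ scouts in total. Phase $k$ therefore subtracts at most $4\tau_k$ from $b$. It follows that $b$ never increases, even at the start of a phase, and that during phase $k$,
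\begin{equation}\label{eq:reserve}
0\le b\le\min\{\zeta/4,\,8\eps_k\},\qquad 0\le\beta\le1/2 .
\end{equation}
Also $w\le1$, because $c\le\eps_k\le u$. Thus \eqref{eq:mix} is a policy, and it gives $\tilde\pi$ a weight of at least $w/2$. Since $N_K\ge L_K\ge2^K>T$, the phases are not exhausted before episode $T$.

We need two more events. Let $\mathcal E'$ be the event that, after each completed main probe,
\begin{equation}\label{eq:counts}
n(z)\ge\frac{L_k\rho_{\pi^\circ}(z)}{2\lambda_k}\qquad\text{whenever }\rho_{\pi^\circ}(z)\ge\lambda_k .
\end{equation}
Given the past, the number of visits to such a $z$ during the probe is binomial with mean at least $L_k\rho_{\pi^\circ}(z)/\lambda_k\ge8\iota$. By the Chernoff bound, $\mathcal E'$ fails with probability at most $KZe^{-\iota}$.

Next, let $Y_t\in[0,H]$ be the sum of $\nu$ along the trajectory of episode $t$, with $\nu$ computed before that episode. Let $\mathbb E_t$ denote expectation given the past. Convexity gives $\mathbb E_te^{-Y_t/H}\le\exp(-(1-e^{-1})\mathbb E_tY_t/H)$. By Markov's inequality, the event $\mathcal E''$ that $\sum_t\mathbb E_tY_t\le2\sum_tY_t+2H\iota$ fails with probability at most $e^{-\iota}$. Each triple is visited at most once per episode, so $\sum_tY_t\le Zn_0(2+\ln T)\le Zn_0\iota$. Thus, on $\mathcal E''$,
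\begin{equation}\label{eq:potential}
\sum_t\mathbb E_tY_t\le4Zn_0\iota .
\end{equation}
From now on we work on $\mathcal E\cap\mathcal E'\cap\mathcal E''$, which fails with probability at most $6SZTe^{-\iota}\le\delta/2$.

\begin{lem}\label{lem:acc}
From the start of phase $k$ onward, the empirical model satisfies
\begin{equation}\label{eq:acc}
g(\pi)/4-\eps_k\le\hat g(\pi)\le4g(\pi)+\eps_k\qquad\text{for all }\pi .
\end{equation}
\end{lem}
\begin{proof}
For $k=1$, this holds because $g,\hat g\in[0,H]$. Assume it for $k$, and suppose that phase $k$ is completed. We write $\eps,\lambda,L$ for $\eps_k,\lambda_k,L_k$, and put $y(\pi)=\eps+g(\pi)$.

Consider the model at the end of the scouting loop, which is also the model used in \eqref{eq:design}. Since $W\le\eps$, \eqref{eq:scout} and \eqref{eq:acc} give $R\ip{\hat\rho_\pi}{\nu}\le W+\hat g(\pi)\le4y(\pi)$ for every $\pi$. By Lemma~\ref{lem:transfer},
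\begin{equation}\label{eq:nu}
\ip{\rho_\pi}{\nu}\le24Hy(\pi)/R .
\end{equation}
Let $\psi=\lambda/(\lambda+\hat\rho_{\pi^\circ})\in[0,1]$. By \eqref{eq:design},
\[
\ip{\hat\rho_\pi}{\psi}\le\frac{\lambda Z}{\eps}\big(2\eps+\hat g(\pi)\big)\le\frac{4\lambda Z}{\eps}y(\pi).
\]
Lemma~\ref{lem:transfer} with $F=H$ then gives
\begin{equation}\label{eq:psi}
\ip{\rho_\pi}{\psi}\le12\,(\lambda Z/\eps+H/R)\,y(\pi).
\end{equation}

Inequality \eqref{eq:design} also gives $\hat g(\pi^\circ)\le2\eps$, so $g(\pi^\circ)\le12\eps$. Apply Lemma~\ref{lem:transfer} to the indicator of $z$, with $F=1$, and use \eqref{eq:nu}:
\[
\hat\rho_{\pi^\circ}(z)\le3\rho_{\pi^\circ}(z)+936H\eps/R\le3\rho_{\pi^\circ}(z)+\lambda .
\]
Hence $\lambda/(\lambda+\rho_{\pi^\circ})\le3\psi$. After the main probe, we have $\phi_L\le4\lambda/(\lambda+\rho_{\pi^\circ})$. This follows from \eqref{eq:counts} where $\rho_{\pi^\circ}\ge\lambda$, and from $\phi_L\le1$ elsewhere. So $\phi_L\le12\psi$, and \eqref{eq:psi} yields
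\begin{equation}\label{eq:phi}
\ip{\rho_\pi}{\phi_L}\le144\,(\lambda Z/\eps+H/R)\,y(\pi).
\end{equation}
Counts only grow, so \eqref{eq:nu} and \eqref{eq:phi} remain true at all later times.

Now take the model at any time after phase $k$, and let $\theta=\eps/200$, so that $L=2H\iota/\theta$. Lemma~\ref{lem:transfer} with $F=H^2$ and Lemma~\ref{lem:value} give
\begin{gather*}
g(\pi)/3-6H^3\ip{\rho_\pi}{\nu}\le\ip{\hat\rho_\pi}{G}\le3g(\pi)+3H^2\ip{\rho_\pi}{\nu},\\
\ip{\hat\rho_\pi}{|\xi|}\le6\theta+3H\ip{\rho_\pi}{\phi_L}+3H^2\ip{\rho_\pi}{\nu}.
\end{gather*}
By \eqref{eq:identity}, $g(\pi)/3-E\le\eta^*-\hat\eta(\pi)\le3g(\pi)+E$, where
\[
E=6\theta+3H\ip{\rho_\pi}{\phi_L}+9H^3\ip{\rho_\pi}{\nu}
\le\Big(0.03+0.0432+\frac{648H^4}{R}\Big)y(\pi)\le\frac{y(\pi)}{12}.
\]
Here we used \eqref{eq:nu}, \eqref{eq:phi} and $Z\ge H$. Therefore
\[
g(\pi)/4-\eps/12\le\eta^*-\hat\eta(\pi)\le4g(\pi)+\eps/12 .
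\]
Minimizing over $\pi$ gives $|\eta^*-\max_\pi\hat\eta(\pi)|\le\eps/12$. Hence \eqref{eq:acc} holds with the additive term $\eps/6\le\eps_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\emph{Incumbents and levels.} Consider phase $k$. By \eqref{eq:acc}, $g\le4(\hat g+\eps_k)$. If the incumbent is replaced, the old one has $g>4\eps_k$ and the new one has $g\le4\eps_k$. So $\eta(\bar\pi)$ never decreases. In either case, $g(\bar\pi)\le72\eps_k$ during the phase.

A scout has $\hat g(\tilde\pi)\le W$ and $W>\eps_k$, so $g(\tilde\pi)\le8W$. The main probe has $g(\pi^\circ)\le12\eps_k$. Since $|\eta(\tilde\pi)-\eta(\bar\pi)|\le\max\{g(\tilde\pi),g(\bar\pi)\}$, all levels are valid. As $c\le\tau_k$, every probe of phase $k$ satisfies
\begin{equation}\label{eq:active}
g(p)\le73\eps_k,\qquad \eta(p)\ge\eta(\pi_+)-\tau_k\ge\eta(\pi_0)+\zeta/2 .
\end{equation}

\emph{Monotonicity.} In phase $k$, either $D=\zeta/2$, or $D$ was set in some phase $i\le k$. In the second case, \eqref{eq:acc} gives $D\le\Delta-73\eps_i\le\Delta-73\eps_k$. In both cases, \eqref{eq:active} gives $D\le\eta(p)-\eta(\pi_0)$.

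Consider two consecutive probes, and mark the second by primes. The values used to set their weights satisfy $b-b'\ge c+c'$ and $D'\ge D$. Hence
\[
\beta-\beta'\ge\frac{b-b'}{D'}\ge\frac{c+c'}{D'}.
\]
By Lemma~\ref{lem:penalty}, the return does not decrease between probes. It is constant within a probe, and the first probe improves on $\pi_0$ by \eqref{eq:active}. So the run is monotonic.

\emph{Suboptimality.} By \eqref{eq:acc} and the update of $D$, we have $\Delta\le4(\hat g(\pi_0)+\eps_k)\le16D+1188\eps_k$, where $\hat g$ is taken at the start of phase $k$. Together with \eqref{eq:reserve} and \eqref{eq:active}, every policy $q$ deployed in that phase satisfies
\begin{equation}\label{eq:gap}
g(q)\le\beta\Delta+73\eps_k\le16b+1261\eps_k\le1400\eps_k .
\end{equation}

\emph{Number of episodes.} We have $N_i=O(H^2Z\iota/(\eps_i\tau_i))$, and $\tau_i$ is nonincreasing. Thus the main probes of phases $1,\dots,k$ take $O(H^3SA\iota/(\eps_k\tau_k))$ episodes.

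Before each episode of a scout, every $\bar n(z)$ is at most twice its value at the start of that scout. Let $\nu$ denote the function at that start. By Lemma~\ref{lem:transfer}, each scouting episode $t$ of a phase $i\le k$ satisfies
\[
\mathbb E_tY_t\ge\frac w2\cdot\frac12\ip{\rho_{\tilde\pi}}{\nu}\ge\frac{wW}{24HR}=\frac{\tau_i}{1728MHR}\ge\frac{\tau_k}{1728MHR}.
\]
The factor $W$ cancels because the penalty is linear in the weight. By \eqref{eq:potential}, the number of such episodes is
\[
O(MHRZn_0\iota/\tau_k)=O(S^4A^3H^8\iota^3/\tau_k).
\]

Given $\eps\in(0,H]$, let $k$ be the smallest integer with $1400\eps_k\le\eps$. Then $\eps_k>\eps/2800$ and $\tau_k=\Omega(\min\{\eps,\zeta\}/\iota)$. By \eqref{eq:gap}, only the first episode and those of phases before $k$ can count toward $T_\eps$. This proves \eqref{eq:thm1}.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
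\begin{proof}
Consider the part of the run in which $\pi_0$ is played. We assume $\mathcal E$ for this part, and two more properties at each test. First, $n(z)\ge N\rho_{\pi_0}(z)/2$ whenever $N\rho_{\pi_0}(z)\ge8\iota$. Second, the average observed return is within $\theta$ of $\eta(\pi_0)$. There are at most $T$ tests, and $N\ge H^2\iota/\theta^2$. By the Chernoff and Hoeffding bounds, the total failure probability is at most $7SZTe^{-\iota}\le\delta/2$.

Fix a test, and let $f=H\phi_L+19H^3\nu$. Lemma~\ref{lem:transfer} with $F=H^3$ and \eqref{eq:identity} give $\ip{\hat\rho_\pi}{\sigma^2}\le6H^2+18H^4\ip{\hat\rho_\pi}{\nu}$. By \eqref{eq:xi} and $\theta\le H$,
\begin{equation}\label{eq:xihat}
\ip{\hat\rho_\pi}{|\xi|}\le6\theta+\ip{\hat\rho_\pi}{H\phi_L+18H^3\nu}.
\end{equation}
Lemma~\ref{lem:transfer} also gives $\ip{\hat\rho_\pi}{G}\ge g(\pi)/3-H^2\ip{\hat\rho_\pi}{\nu}$. By \eqref{eq:identity}, every policy therefore satisfies
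\begin{equation}\label{eq:pess}
\hat\eta(\pi)-\ip{\hat\rho_\pi}{f}\le\eta^*-g(\pi)/3+6\theta .
\end{equation}

We next bound $v$ from below. Changing $\pi^*$ at states that it does not reach leaves $\rho_{\pi^*}$ unchanged. So we may assume that $G$ vanishes at all its actions, which gives $\ip{\hat\rho_{\pi^*}}{G}=0$. For any $L'\ge8\iota$, the first property implies $\phi_{L'}\le2L'/(N\rho_{\pi_0})$. Since $\rho_{\pi^*}$ is supported on at most $SH$ triples, coverage gives $\ip{\rho_{\pi^*}}{\phi_{L'}}\le2L'CSH/N$. This applies to $L'=L$ and $L'=n_0$. By Lemma~\ref{lem:transfer} and the choice of $N$,
\[
2\ip{\hat\rho_{\pi^*}}{f}\le6H\ip{\rho_{\pi^*}}{\phi_L}+234H^4\ip{\rho_{\pi^*}}{\nu}\le\theta .
\]
Then \eqref{eq:identity} and \eqref{eq:xihat} yield $v\ge\eta^*-6\theta-2\ip{\hat\rho_{\pi^*}}{f}\ge\eta^*-7\theta$. Combining this with \eqref{eq:pess}, we obtain
\[
g(\pi_+)\le39\theta,\qquad \Delta-8\theta\le X\le\Delta+7\theta .
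\]

If the test passes, then $\eta(\pi_+)-\eta(\pi_0)\ge X-46\theta\ge\zeta$, so the margin is valid. Moreover, $\Delta\le X+8\theta\le3\zeta$. If $\Delta=0$, no test passes and the claim is trivial. If $\Delta>0$, a test passes at the latest at the first $\theta\le\Delta/108$, and that $\theta$ exceeds $\Delta/216$. The first part of the run thus takes $\Ot(H^3SC/\Delta^2+H^6S^2C/\Delta)$ episodes, during which the return is constant.

Conditionally on this part, the guarantee for Algorithm~\ref{alg:mono} fails with probability at most $\delta/2$, as shown in Appendix~\ref{app:margin}. For $\eps<\Delta$, we have $\min\{\eps,\zeta\}\ge\eps/3$, so \eqref{eq:thm1} gives \eqref{eq:thm2}. For $\eps\ge\Delta$, monotonicity gives $T_\eps=0$.
\end{proof}

\section{Proof of Corollary~\ref{cor:regret}}\label{app:regret}
\begin{proof}
By monotonicity, the regret equals $\int_0^\Delta T_\eps\,d\eps$, and $T_\eps\le T$. For $a\ge1$,
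\[
\int_0^H\min\{T,a/\eps^2\}\,d\eps\le2\sqrt{aT},\qquad \int_0^H\min\{T,a/\eps\}\,d\eps\le a\big(1+\ln(HT)\big).
\]
Both bounds follow by integrating \eqref{eq:thm1} and \eqref{eq:thm2} term by term. For the first, we also use $1/\min\{\eps,\zeta\}\le1/\eps+1/\zeta$ and $\zeta\le\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix the parameters of Section~\ref{sec:hard} and the secret sequence. This leaves $A^J$ instances, indexed by $(a_1,\dots,a_J)$. In all cases below, the input of the learner is the same for all of them. We write $e_t=e(\pi^t)$, $x_t=x(\pi^t)$ and $m=\mathbb E e_1$.

\begin{lem}\label{lem:gate}
Let $\eps\le\kappa/8$, and suppose that $\omega=0$ or $m=1$. A learner that succeeds on all $A^J$ instances satisfies
\begin{equation}\label{eq:gate}
mT\ge\frac{JA}{3072\alpha^2}=\frac{JAH'^2}{3072\kappa^2}.
\end{equation}
\end{lem}
\begin{proof}
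Let $\mu_t(\cdot\mid i)$ be the distribution of the action of $\pi^t$ at context $i$, given that this context is visited. We take it to be uniform if $e_t=0$. Define the accuracy $\mathrm{acc}_t=\frac1J\sum_i\mu_t(a_i\mid i)$, so that $x_t=e_t\,\mathrm{acc}_t$. Both $e_t$ and $\mu_t$ are functions of $\pi^t$ that do not depend on $(a_1,\dots,a_J)$. Let $t_*$ be the first $t\le T$ with $e_t>6e_1$, or $T$ if there is none. It is determined before episode $t_*$ is played.

We claim that a successful run has $\mathrm{acc}_{t_*}>5/8$. If $e_{t_*}>6e_1$, then $e_1<1$, and hence $\omega=0$. Monotonicity and \eqref{eq:hard} give
\[
x_{t_*}-\tfrac34e_{t_*}\ge-\tfrac34e_1>-\tfrac18e_{t_*},
\]
which proves the claim in this case. Otherwise $t_*=T$. Then $g(\pi^T)\le\kappa/8$ gives $x_T-\frac34e_T\ge\frac18$, so $\mathrm{acc}_T>3/4$. Consequently, $\mathbb E\,\mathrm{acc}_{t_*}\ge0.9\cdot\frac58=\frac9{16}$ on every instance.

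Now fix $i$ and all $a_j$ with $j\ne i$. Let $\mathbb P^a$ be the law of the history up to the choice of $\pi^{t_*}$ when $a_i=a$. Let $\mathbb P^0$ be that law when all actions at context $i$ reach the good state with probability $1/2$. Let $N_a$ count the plays of $a$ at context $i$ before episode $t_*$. Each of these episodes visits context $i$ with conditional probability at most $6e_1/J$, so
\[
\sum_a\mathbb E^0N_a\le6mT/J.
\]
The chain rule for the KL divergence (see \cite[Ch.~15]{lattimore}) and $\alpha\le1/4$ give
\[
D_{KL}(\mathbb P^0\Vert\mathbb P^a)=-\tfrac12\ln(1-4\alpha^2)\,\mathbb E^0N_a\le4\alpha^2\,\mathbb E^0N_a .
\]
By the inequalities of Pinsker and Jensen,
\[
\frac1A\sum_a\mathbb E^a\mu_{t_*}(a\mid i)\le\frac1A+\frac1A\sum_a\sqrt{2\alpha^2\mathbb E^0N_a}\le\frac12+\sqrt{\frac{12\alpha^2mT}{JA}} .
\]
Averaging over $i$ and the other coordinates makes the left side at least $9/16$. This gives \eqref{eq:gate}.
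\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a) and (b), take $\ell=1$, $\ell'=\lfloor(H-2)/2\rfloor$ and $H'=H-2-\ell'$. Then $J\ge SH/16$ and $H'\ge\max\{2,H/4\}$, so any $\kappa\le1/2$ is admissible. Let $\pi_0$ enter with probability $m$, act uniformly at contexts, play action $1$ with probability $1/2$ at step $H$, and play action $1$ elsewhere. Under the conditions of Lemma~\ref{lem:gate},
\begin{equation}\label{eq:lb}
T=\Omega\left(\frac{H^3SA}{\kappa^2m}\right).
\end{equation}

These instances have three further properties. First, let $\pi^*$ be the optimal policy that enters, plays $a_i$ at context $i$, and plays action $1$ elsewhere. Each of its trajectories is at least $m/(2A)$ times as likely under $\pi_0$, so coverage holds with constant $2A/m$. Second, \eqref{eq:hard} gives
\[
\Delta=\frac\kappa4+\kappa m\Big(\frac34-\frac1A\Big)+\frac\omega2\in\Big[\frac\kappa4+\frac\omega2,\ \kappa+\frac\omega2\Big].
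\]
Third, the policy $\pi_+$ that exits and plays action $1$ at step $H$ has $g(\pi_+)=\kappa/4$. Its margin over $\pi_0$ is therefore at least $\kappa m/4+\omega/2$.

(a) Let $\kappa=8\eps$. If $\zeta\le2\eps$, take $m=\zeta/(2\eps)$ and $\omega=0$. Otherwise, take $m=1$ and $\omega=2\zeta$. In both cases the margin is at least $\zeta$, and \eqref{eq:lb} gives the claim.

(b) The choice $\kappa=\bar\Delta$, $m=2A/C$, $\omega=0$ gives $T=\Omega(H^3SC/\bar\Delta^2)$. The choice $\kappa=8\eps$, $m=1$, $\omega=2\bar\Delta$ gives $T=\Omega(H^3SA/\eps^2)$. Both families have coverage $C$ and $\Delta\in[\bar\Delta/4,2\bar\Delta]$, so both bounds apply.

(c) Take $\ell=H-3$, $\ell'=H'=1$, $\kappa=8\eps$ and $\omega=0$. The policy $\pi^1$ is chosen before any transition is observed, so its law does not depend on the secret sequence. For a fixed policy, the entry probabilities of the $A^\ell$ possible sequences sum to one. Hence some sequence has $m\le A^{-\ell}$. Lemma~\ref{lem:gate}, with $J=S-3\ge S/4$, gives $T=\Omega(SA^{H-2}/\eps^2)$.
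\end{proof}

\begin{thebibliography}{99}
\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{trpo} J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel, ``Trust region policy optimization,'' in \emph{Proc. ICML}, 2015.
\bibitem{azar} M. G. Azar, I. Osband, and R. Munos, ``Minimax regret bounds for reinforcement learning,'' in \emph{Proc. ICML}, 2017.
\bibitem{dann} C. Dann, L. Li, W. Wei, and E. Brunskill, ``Policy certificates: Towards accountable reinforcement learning,'' in \emph{Proc. ICML}, 2019.
\bibitem{menard} P. M\'enard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko, ``Fast active learning for pure exploration in reinforcement learning,'' in \emph{Proc. ICML}, 2021.
\bibitem{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko, ``Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited,'' in \emph{Proc. ALT}, 2021.
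\bibitem{papini20} M. Papini, A. Battistello, and M. Restelli, ``Balancing learning speed and stability in policy gradient via adaptive exploration,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{spi} M. Pirotta, M. Restelli, A. Pecorino, and D. Calandriello, ``Safe policy iteration,'' in \emph{Proc. ICML}, 2013.
\bibitem{papini22} M. Papini, M. Pirotta, and M. Restelli, ``Smoothing policies and safe policy gradients,'' \emph{Machine Learning}, vol. 111, 2022.
\bibitem{thomas} P. Thomas, G. Theocharous, and M. Ghavamzadeh, ``High confidence policy improvement,'' in \emph{Proc. ICML}, 2015.
\bibitem{laroche} R. Laroche, P. Trichelair, and R. Tachet des Combes, ``Safe policy improvement with baseline bootstrapping,'' in \emph{Proc. ICML}, 2019.
\bibitem{nadjahi} K. Nadjahi, R. Laroche, and R. Tachet des Combes, ``Safe policy improvement with soft baseline bootstrapping,'' in \emph{Proc. ECML PKDD}, 2019.
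\bibitem{xie21} T. Xie, N. Jiang, H. Wang, C. Xiong, and Y. Bai, ``Policy finetuning: Bridging sample-efficient offline and online reinforcement learning,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{li24} G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei, ``Settling the sample complexity of model-based offline reinforcement learning,'' \emph{Annals of Statistics}, vol. 52, no. 1, 2024.
\bibitem{wu} Y. Wu, R. Shariff, T. Lattimore, and C. Szepesv\'ari, ``Conservative bandits,'' in \emph{Proc. ICML}, 2016.
\bibitem{garcelon} E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta, ``Conservative exploration in reinforcement learning,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{yang} Y. Yang \emph{et al.}, ``A reduction-based framework for conservative bandits and reinforcement learning,'' in \emph{Proc. ICLR}, 2022.
\bibitem{stepmix} D. Li, R. Huang, C. Shen, and J. Yang, ``Near-optimal conservative exploration in reinforcement learning under episode-wise constraints,'' in \emph{Proc. ICML}, 2023.
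\bibitem{uli} J. Liu, Y. Li, R. Wang, and L. F. Yang, ``Uniform last-iterate guarantee for bandits and reinforcement learning,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{fedkl} Z. Xie and S. H. Song, ``FedKL: Tackling data heterogeneity in federated reinforcement learning by penalizing KL divergence,'' arXiv:2204.08125, 2022.
\bibitem{bousquet} O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer, ``Monotone learning,'' in \emph{Proc. COLT}, 2022.
\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{Journal of Machine Learning Research}, vol. 11, 2010.
\bibitem{jaggi} M. Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse convex optimization,'' in \emph{Proc. ICML}, 2013.
\bibitem{monster} A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire, ``Taming the monster: A fast and simple algorithm for contextual bandits,'' in \emph{Proc. ICML}, 2014.
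\bibitem{zhang22} Z. Zhang, Y. Jiang, Y. Zhou, and X. Ji, ``Near-optimal regret bounds for multi-batch reinforcement learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{liyan} G. Li, Y. Yan, Y. Chen, and J. Fan, ``Minimax-optimal reward-agnostic exploration in reinforcement learning,'' in \emph{Proc. COLT}, 2024.
\bibitem{hu} H. Hu, J. Qian, and D. Simchi-Levi, ``Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation,'' arXiv:2605.00393, 2026.
\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\end{document}
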